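# Decentralized Multi-Task Online Convex Optimization Under Random Link Failures: A Correction and a Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents coupled by pairwise constraints must act on outdated information whenever packets are lost. For this setting, Yan and Cao stated that a saddle-point algorithm that exchanges only decisions has $\mathcal O(\sqrt T)$ regret and $\mathcal O(T^{3/4})$ constraint violations. Their theorem cannot be proved as stated: we construct a two-agent instance on which the algorithm has linear regret. We then give a short proof of a corrected theorem with the same rates, assumptions, parameter range and messages. The algorithm changes in one place: after a loss, the dual update reuses the last constraint value that was known exactly. The same proof covers the unchanged algorithm when the constraints are separable, and it extends to two-point bandit feedback. We also show that the violation rate of the unchanged algorithm is correct in general.

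## I. Introduction

In online convex optimization (OCO) with long-term constraints, decisions are made before the costs are known, and the constraints need only hold on average. Mahdavi, Jin and Yang [2] obtained $\mathcal O(\sqrt T)$ regret and $\mathcal O(T^{3/4})$ violations by gradient steps on a Lagrangian with a quadratic dual regularizer. Koppel, Sadler and Ribeiro [3] carried this method to networks with a constraint on each edge.

In such a network, each end of an edge keeps its own multiplier. Over reliable links the two multipliers coincide and need not be transmitted [3, Remark 1]. Singh et al. [4] preserve this equality under compression, because both ends evaluate the constraint at the same compressed pair. Bedi, Koppel and Rajawat [5] evaluate it at delayed decisions, assuming bounded delays and exchanging the multipliers. In offline problems, disagreement about multipliers is known to be able to prevent convergence [6], [7].

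Yan and Cao [1] consider random link failures with no acknowledgments and no exchange of multipliers. Each agent replaces a missing decision by the last one received. The two multipliers of an edge then differ, as the introduction of [1] notes. However, the proof of [1, Lemma 2, part 2] sets them equal, by an induction that is valid only for reliable links. We show that this gap cannot be filled. The multipliers can drift a constant distance apart, and the regret can be linear.

We therefore do not prove [1, Theorem 1] literally. We prove both of its rates, with explicit constants, after changing one time index in the algorithm. For the original algorithm, we prove the violation rate in general and the regret rate for separable constraints. We know of no earlier correction or alternative proof.

The proof is shorter than that of [1] for two reasons. First, one triangle inequality bounds the staleness error, with no auxiliary parameter and no unrolled recursion. Second, the violations are read directly from the dual update, as in virtual-queue arguments [8], so no Lagrangian gap or dual comparator is needed. Lemmas 1(a) and 3 below thus replace the five lemmas of [1].

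The disagreement of the multipliers is handled by two classical ideas, both proved here in a few lines. One is the Lipschitz property of the reflection map [9]. The other is the splitting of correlated noise into a martingale and a telescoping sum [10]. The projected gradient estimate is Zinkevich's [11], and absorbing errors into the regularizer follows [1], [2].

*Notations:* Time indices are superscripts, and $\Delta z^t=z^{t+1}-z^t$. We write $\Pi_{\mathcal X}$ for Euclidean projection, $[\cdot]^+$ for the positive part, and $\nabla_1$ for the gradient in the first argument. For a random sequence $z$ (scalar in the second definition),
$$
\|z\|_T=\Big(\mathbb E\sum_{t=1}^T\|z^t\|^2\Big)^{1/2},\qquad D(z)=\max_{1\le k\le l\le T}\Big|\sum_{t=k}^l z^t\Big|.
$$
Both satisfy the triangle inequality.

## II. Full Information Scenario

This section recalls the model of [1], states the corrected theorem and the counterexample, and proves them.

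### A. Problem Formulation

An undirected graph has $n$ agents, $m/2$ edges and neighbor sets $\mathcal N_i$. The symbol $\sum_{ij}$ runs over the $m$ ordered pairs of neighbors. In slot $t$, agent $i$ chooses $x_i^t\in\mathcal X\subset\mathbb R^d$ and then learns its cost $f_i^t$. The costs are fixed in advance, and $f^t(x)=\sum_i f_i^t(x_i)$.

Each edge carries a known constraint function $g_{ij}(x_i,x_j)=g_{ji}(x_j,x_i)$. Let $x^*$ minimize $\sum_t f^t$ over the points of $\mathcal X^n$ at which all $g_{ij}\le0$. With $h_{ij}^t=g_{ij}(x_i^t,x_j^t)$, define
$$
\mathrm{Reg}(T)=\sum_{t=1}^T\big(f^t(x^t)-f^t(x^*)\big),\qquad \mathrm{Vio}_{ij}(T)=\sum_{t=1}^T h_{ij}^t .
$$

In each slot the agents send their decisions to their neighbors. All packets arrive in slot 1. In a later slot, conditionally on all earlier slots, the packet from $j$ to $i$ is lost with probability $p_{ij}<1$. Let $s=s_{ij}(t)$ be the last slot up to $t$ in which a packet from $j$ reached $i$.

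### B. Algorithm Development

Fix a stepsize $\eta$ and a regularization parameter $\delta$, and put $\theta=1-\delta\eta^2$. Start from any $x_i^1\in\mathcal X$ and $\lambda_{ij}^1=0$. For $t=1,\dots,T$, agent $i$ computes
$$
x_i^{t+1}=\Pi_{\mathcal X}(x_i^t-\eta q_i^t),\qquad q_i^t=\nabla f_i^t(x_i^t)+2\sum_{j\in\mathcal N_i}\lambda_{ij}^t\nabla_1g_{ij}(x_i^t,x_j^{s}),\tag{1}
$$
$$
\lambda_{ij}^{t+1}=\big[\theta\lambda_{ij}^t+\eta y_{ij}^t\big]^+ .\tag{2}
$$
We consider two choices of the input $y_{ij}^t$:
$$
\textbf{Algorithm 1: }\ y_{ij}^t=g_{ij}(x_i^{t},x_j^{s}),\qquad\quad \textbf{Algorithm 2: }\ y_{ij}^t=g_{ij}(x_i^{s},x_j^{s}).\tag{3}
$$
Algorithm 1 is the algorithm of [1]. Algorithm 2 is the correction: it keeps $y_{ij}^t=y_{ij}^{t-1}$ when a packet is lost. This takes one stored scalar per neighbor and no additional communication.

### C. Main Results

The assumptions are those of [1].

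**Assumption 1.** $\mathcal X$ is closed and convex, and $\|x\|\le R$ on $\mathcal X$.

**Assumption 2.** Each $f_i^t$ is convex, and each $g_{ij}$ is jointly convex.

**Assumption 3.** Each $f_i^t$ is $G$-Lipschitz, and $\nabla f_i^t$ denotes a (sub)gradient of norm at most $G$.

**Assumption 4.** Each $\nabla_1g_{ij}$ is $L$-Lipschitz in each argument.

By compactness there are constants with $|g_{ij}|\le C$ and $\|\nabla_1g_{ij}\|\le\widetilde G$, so the fifth assumption of [1] is automatic. Define
$$
\kappa_{ij}=\frac{\sqrt{p_{ij}}}{1-\sqrt{p_{ij}}},\qquad \gamma=20\max_j|\mathcal N_j|\sum_{i\in\mathcal N_j}\kappa_{ij}^2,\qquad \omega=(2+4m+\gamma)\widetilde G^2+8R^2L^2 .
$$
Throughout, $\eta=a/\sqrt T$ with a constant $a>0$. We call $\delta$ *admissible* if
$$
2\eta^2\delta^2-\delta+\omega\le0.\tag{4}
$$
This implies $\delta\ge\omega$ and $1/2\le\theta<1$. The constant $\delta=2\omega$ is admissible whenever $T\ge8a^2\omega$.

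The interval for $\delta$ in [1] is (4) with $\kappa_{ij}^2$ replaced by
$$
\rho_{ij}=\frac{(1+1/\beta)p_{ij}}{1-(1+\beta)p_{ij}},
$$
where $\beta>0$ keeps the denominators positive. Cauchy–Schwarz gives $1\le(1+1/\beta)(1-\sqrt p)^2+(1+\beta)p$, so $\kappa_{ij}^2\le\rho_{ij}$. Hence every $\delta$ allowed in [1, Theorem 1] is admissible. That theorem asserts, for Algorithm 1,
$$
\mathbb E\,\mathrm{Reg}(T)\le\Big[\frac{2R^2}{a}+a\Big(mC^2+nG^2+\frac52G^2\sum_{ij}\rho_{ij}\Big)\Big]\sqrt T,\tag{5}
$$
together with a violation bound whose leading term is $2\sqrt{nGR}\,(1/a+a\delta+2a\widetilde G^2)^{1/2}T^{3/4}$.

Call the constraints *separable* if each $g_{ij}$ is a function of $x_i$ plus a function of $x_j$. Affine constraints are an example. The corrected theorem is as follows.

**Theorem 1.** *Let Assumptions 1–4 hold and let $\delta$ be admissible. Run Algorithm 2, or run Algorithm 1 with separable constraints. Put $A=(2C+4R\widetilde G)\sum_{ij}\kappa_{ij}/\sqrt{1-p_{ij}}$ and $K=K_0+K_1$, where*
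$$
K_0=\frac{2nR^2}{a}+a\Big(mC^2+nG^2+2G^2\sum_{ij}\kappa_{ij}^2\Big),\qquad K_1=2aA\big(C+4aG\widetilde G+8a^2mA\widetilde G^2\big).
$$
*Then $\mathbb E\,\mathrm{Reg}(T)\le K\sqrt T$, and on every edge*
$$
\mathbb E\,\mathrm{Vio}_{ij}(T)\le\Big(\frac1a+a\delta\Big)^{1/2}\Big(2\sqrt{nGR}\;T^{3/4}+\sqrt{2KT}\Big)+\frac{2Cp_{ij}}{1-p_{ij}} .
$$

**Remark 1.** The leading violation term is no larger than that of [1]. Here, as in [1], it is $\mathcal O(T^{3/4})$ when $\delta$ stays bounded. The constant $K_1$ vanishes for reliable links.

**Remark 2.** The constant $K_0$ is at most the coefficient in (5), apart from the factor $n$ in front of $R^2$. That factor cannot be omitted, even for reliable links. Take two agents with $\mathcal X=[-1,1]$, $g_{12}\equiv-1$, $f_i^t(x)=x$, $x_i^1=1$ and $a=1/2$. For $T\ge16$ the regret is $2\sum_{k=0}^{T-1}[2-k\eta]^+\ge8\sqrt T$, whereas (5) gives $6\sqrt T$.

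The next theorem shows that no change of constants can rescue (5).

**Theorem 2.** *Consider two agents on the disc $\mathcal X=\{x\in\mathbb R^2:\|x\|\le3\}$, with*
$$
g_{12}(x_1,x_2)=\tfrac12\|x_1-x_2\|^2-1,\qquad p_{12}=p\in(0,1),\qquad p_{21}=0 .
$$
*Fix $a,\bar\delta>0$. There are constants $G,\epsilon>0$ with the following property. For every large $T$ and every admissible $\delta\le\bar\delta$, there are initial decisions and deterministic, differentiable, convex, $G$-Lipschitz costs for which Algorithm 1 has $\mathbb E\,\mathrm{Reg}(T)\ge\epsilon T$.*

The other rate claimed in [1] is correct.

**Proposition 1.** *Under Assumptions 1–4, with $\delta$ admissible and bounded, Algorithm 1 satisfies $\mathbb E\,\mathrm{Vio}_{ij}(T)\le\mathcal O(T^{3/4})$.*

Proposition 1 is proved in Appendix D. Neither it nor Theorem 2 is used in the proof of Theorem 1.

### D. Performance Analysis

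We use three lemmas, proved in Appendices A–C. The first describes the error made by holding the last received value of a sequence.

**Lemma 1.** *Fix a link and drop its indices. Let $z$ be a bounded random sequence, with $z^t$ determined by the slots before $t$, and let $e^t=z^t-z^{s(t)}$.*

*(a) $\|e\|_T\le\kappa\|\Delta z\|_T$.*

*(b) If $z$ is scalar and $|z^t|\le C$, then*
$$
\mathbb E\sum_{t=1}^Te^t\le\frac{2Cp}{1-p},\qquad \mathbb E\,D(e)\le\frac{\kappa}{\sqrt{1-p}}\big(2C+4\|\Delta z\|_T\big).
$$

The second shows that a multiplier is stable under input errors with small partial sums.

**Lemma 2.** *If scalar sequences $\lambda,\tilde\lambda$ start at $0$ and follow (2) with inputs $y,\tilde y$, then $|\lambda^t-\tilde\lambda^t|\le\eta D(y-\tilde y)$ for all $t\le T+1$.*

The third is the primal-dual estimate. Omitting agent indices denotes stacking over them. Set
$$
W_{ij}=D(h_{ij}-y_{ij}),\qquad W=\sum_{ij}W_{ij},\qquad V=\frac{\|\lambda^{T+1}\|^2}{\eta}+\delta\eta\sum_{t=1}^T\|\lambda^t\|^2 .
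$$

**Lemma 3.** *Under Assumptions 1–4 and for admissible $\delta$, both algorithms satisfy*
$$
\mathbb E\,\mathrm{Reg}(T)+\tfrac12\mathbb EV+\eta\widetilde G^2\|\lambda\|_T^2\le K_0\sqrt T+(2C+4R\widetilde G)\,\eta T\,\mathbb EW.\tag{6}
$$

We also note that $|\mathcal N_i|\le m/2$ and that, by (1),
$$
\|\Delta x_i^t\|/\eta\le\|q_i^t\|\le G+2\widetilde G\sqrt{|\mathcal N_i|}\,\|\lambda_i^t\| .\tag{7}
$$

**Proof of Theorem 1.** In both cases $h_{ij}^t-y_{ij}^t=z^t-z^{s}$ for a single scalar sequence $z$. For Algorithm 2, take $z^t=h_{ij}^t$. For Algorithm 1 with separable constraints, take $z^t=g_{ij}(x_i^1,x_j^t)$. Then $|z^t|\le C$, and (7) gives
$$
\|\Delta z\|_T\le\widetilde G\big(\|\Delta x_i\|_T+\|\Delta x_j\|_T\big)\le2\widetilde G\big(aG+\eta\sqrt m\,\widetilde G\|\lambda\|_T\big).
$$
By Lemma 1(b) and Young's inequality, the last term of (6) is at most
$$
2aA(C+4aG\widetilde G)\sqrt T+8a^2A\sqrt m\,\widetilde G^2\|\lambda\|_T\le K_1\sqrt T+\eta\widetilde G^2\|\lambda\|_T^2 .
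$$
Therefore
$$
\mathbb E\,\mathrm{Reg}(T)+\tfrac12\mathbb EV\le K\sqrt T,\tag{8}
$$
which proves the regret bound. Since $\mathrm{Reg}(T)\ge-2nGRT$, it also gives $\mathbb EV\le4nGRT+2K\sqrt T$.

By (2), $\eta y_{ij}^t\le\lambda_{ij}^{t+1}-\theta\lambda_{ij}^t$. Summing and applying Cauchy–Schwarz,
$$
\sum_{t=1}^Ty_{ij}^t\le\frac{\lambda_{ij}^{T+1}}{\eta}+\delta\eta\sum_{t=1}^T\lambda_{ij}^t\le\Big(\frac1a+a\delta\Big)^{1/2}T^{1/4}\sqrt V .\tag{9}
$$
Take expectations, use $\mathbb E\sqrt V\le\sqrt{\mathbb EV}$, and add the bound $\mathbb E\sum_t(h_{ij}^t-y_{ij}^t)\le2Cp_{ij}/(1-p_{ij})$ of Lemma 1(b). This gives the violation bound. ∎

In the counterexample, the agents rotate on two circles with the constraint tight. The outdated position of agent 2 is farther from agent 1 than the current one. Agent 1 therefore builds up a multiplier that agent 2 does not share.

**Proof of Theorem 2.** Here $m=2$ and $\widetilde G\ge6$, so $\delta\ge\omega\ge360$. Identify $\mathbb R^2$ with $\mathbb C$, keeping the real inner product, and write $\iota=\sqrt{-1}$. All asymptotic estimates below are uniform in $t$ and $\delta$.

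*1) The costs.* Put $b=p/(1-p)$ and $\epsilon=a^2b/(8+8a^2\bar\delta)$. Define target paths and target multipliers by
$$
c_1^t=\exp(\iota\eta t),\qquad c_2^t=(2-\iota)c_1^t,\qquad \ell_1^t=\frac b\delta\big(1-\theta^{\,t-1}\big),\qquad \ell_2^t=0 .
$$
The sequences $\ell_1$ and $\ell_2$ solve (2) with the constant inputs $\eta b$ and $0$.

Let $H$ be the Huber function, equal to $|v|^2/(2\eta)$ for $|v|\le\epsilon\eta$ and to $\epsilon|v|-\epsilon^2\eta/2$ otherwise. With $j=3-i$, take $x_i^1=c_i^1$ and
$$
f_i^t(x)=H(x-c_i^t)-\big\langle \Delta c_i^t/\eta+2\ell_i^t(c_i^t-c_j^t),\;x\big\rangle .\tag{10}
$$
These costs are deterministic, differentiable, convex and Lipschitz with constant $G=\epsilon+3+b$.

*2) A likely event.* The age $\tau^t=t-s_{12}(t)$ is a Markov chain that increases by one with probability $p$ and otherwise returns to $0$. Its stationary law is geometric with mean $b$. The strong law for positive recurrent chains gives $\frac1T\sum_{t\le T}\tau^t\to b$, and hence $D(\tau-b)=o(T)$, almost surely. Also $\mathbb P(\tau^t>k)\le p^k$. Thus the event
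$$
\Omega=\Big\{\max_{t\le T}\tau^t\le T^{1/8},\quad \eta^2D(\tau-b)\le\epsilon/\bar\delta\Big\}
$$
has probability $1-o(1)$.

*3) The agents follow the targets.* We show by induction that, on $\Omega$ and for large $T$,
$$
|x_i^t-c_i^t|\le\epsilon\eta\qquad(i=1,2,\ \ t\le T).\tag{11}
$$
Suppose this holds up to slot $t$. For $k\le t$ and $\phi=\eta\tau^k$, we have $g_{12}(c_1^k,c_2^k)=0$ and
$$
g_{12}\big(c_1^k,c_2^{k-\tau^k}\big)=2-2\cos\phi+\sin\phi=\eta\tau^k+o(\eta).
$$
Since $g_{12}$ is 6-Lipschitz in each argument, $|y_{12}^k-\eta\tau^k|$ and $|y_{21}^k|$ are at most $13\epsilon\eta$.

Input changes of this size move a solution of (2) by at most $13\epsilon\eta^2/(1-\theta)=13\epsilon/\delta$. By Lemma 2, replacing the input $\eta\tau^k$ by $\eta b$ moves it by at most $\epsilon/\delta$. Hence $|\lambda_{ij}^t-\ell_i^t|\le14\epsilon/\delta$ for both agents.

By (11), $\eta\nabla H(x_i^t-c_i^t)=x_i^t-c_i^t$. Substituting (10) into (1) therefore gives
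$$
x_i^t-\eta q_i^t-c_i^{t+1}=2\eta\big[\ell_i^t(c_i^t-c_j^t)-\lambda_{ij}^t(x_i^t-x_j^s)\big].
$$
We have $|x_i^t-x_j^s|\le6$, $\ell_i^t\le b$ and $x_i^t-x_j^s=c_i^t-c_j^t+o(1)$. So the bracket has norm at most $84\epsilon/\delta+o(1)\le\epsilon/2$. Projection does not increase the distance to $c_i^{t+1}\in\mathcal X$, and (11) follows for $t+1$.

*4) The regret.* The point $(0,0)$ is feasible, so comparing with it bounds the regret from below. Since $\langle\Delta c_i^t,c_i^t\rangle\le0$ and $\langle c_2^t-c_1^t,c_1^t\rangle=1$, we have $f_i^t(c_i^t)\ge2\ell_i^t$. Also $f_i^t(0)\le\epsilon|c_i^t|$. On $\Omega$ and for large $T$, (11) gives
$$
f^t(x^t)-f^t(0)\ge2\ell_1^t-(1+\sqrt5)\epsilon-2G\epsilon\eta\ge2\ell_1^t-4\epsilon .
$$
From $\theta^k\le1/(1+k\delta\eta^2)$ we get $\ell_1^t\ge b\eta^2(t-1)/(1+a^2\bar\delta)$, and so $2\sum_t\ell_1^t\ge8\epsilon(T-1)$.

Thus $\mathrm{Reg}(T)\ge4\epsilon T-8\epsilon$ on $\Omega$, while $\mathrm{Reg}(T)\ge-12GT$ always. It follows that $\mathbb E\,\mathrm{Reg}(T)\ge(4\epsilon-o(1))T$. ∎

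## III. Bandit Feedback Scenario

The proof of Theorem 1 also applies when each agent sees only two values of its cost in each slot.

### A. Problem Formulation and Preliminaries

**Assumption 5.** $\mathcal X$ contains a ball with center $z_0$ and radius $r>0$.

As in [1], let $T>1/r$, $\zeta=1/T$, $\alpha=\zeta/r$ and $\widetilde{\mathcal X}=(1-\alpha)\mathcal X+\alpha z_0$. The ball of radius $\zeta$ around any $x\in\widetilde{\mathcal X}$ lies in $\mathcal X$. Let $\tilde f_i^t(x)$ be the average of $f_i^t$ over that ball. It is convex and within $G\zeta$ of $f_i^t$.

**Fact 1** ([12]). *For $u$ uniform on the unit sphere, $\nabla\tilde f_i^t(x)=\frac d\zeta\,\mathbb E\big[f_i^t(x+\zeta u)\,u\big]$.*

### B. Algorithm Development

The bandit version of either algorithm starts in $\widetilde{\mathcal X}$ and projects onto $\widetilde{\mathcal X}$. It replaces $\nabla f_i^t(x_i^t)$ in (1) by the two-point estimator [13]
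$$
\frac d{2\zeta}\big[f_i^t(x_i^t+\zeta u_i^t)-f_i^t(x_i^t-\zeta u_i^t)\big]u_i^t ,
$$
where $u_i^t$ is a fresh uniform unit vector. The estimator has norm at most $dG$ and conditional mean $\nabla\tilde f_i^t(x_i^t)$.

### C. Main Results

**Theorem 3.** *Add Assumption 5 to the hypotheses of Theorem 1, let $T>1/r$, and use the bandit version of the algorithm. Let $K_d$ be $K$ with $G$ replaced by $dG$, and put*
$$
B=\Big(K_d+\frac{mC^2}{ar\delta}\Big)\sqrt T+2nG\Big(1+\frac Rr\Big).
$$
*Then $\mathbb E\,\mathrm{Reg}(T)\le B$, and on every edge*
$$
\mathbb E\,\mathrm{Vio}_{ij}(T)\le\Big(\frac1a+a\delta\Big)^{1/2}T^{1/4}\sqrt{4nGRT+2B}+\frac{2Cp_{ij}}{1-p_{ij}} .
$$

**Remark 3.** For bounded $\delta$, these are the rates stated in [1, Theorem 2]. We retain the degree factor in $\gamma$, which is dropped between Lemmas 8 and 10 of [1].

### D. Performance Analysis

**Proof of Theorem 3.** Repeat the proof of (8) with the costs $\tilde f_i^t$, the gradient bound $dG$, and the comparator $\tilde x_i=(1-\alpha)x_i^*+\alpha z_0$. The estimation noise has conditional mean zero, so its inner product with $x^t-\tilde x$ vanishes in expectation.

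Feasibility of the comparator is used once, in Appendix C, to discard $\sum_t\sum_{ij}\lambda_{ij}^tg_{ij}(\tilde x_i,\tilde x_j)$. Now convexity gives $g_{ij}(\tilde x_i,\tilde x_j)\le\alpha C$, and Appendix C shows $\lambda_{ij}^t\le C/(\delta\eta)$. So this sum is at most $mC^2\sqrt T/(ar\delta)$.

Passing from $\tilde f,\tilde x$ back to $f,x^*$ costs at most $2nG(\zeta+R\alpha)T=2nG(1+R/r)$. Hence (8) holds with right side $B$, and the rest of the proof of Theorem 1 applies unchanged. ∎

## IV. Conclusions

Pairing a current decision with an outdated one can bias the multipliers enough to cause linear regret. If the whole constraint value is held instead, the accumulated error is a bounded telescoping term plus a martingale. This yields a short proof of the rates stated in [1], under both feedback models and with no additional communication.

## Appendix

### A. Proof of Lemma 1

Let $\xi^t$ indicate a loss in slot $t$. Put $w^1=0$ and, for $t\ge2$,
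$$
w^t=z^t-z^{s(t-1)}=e^{t-1}+\Delta z^{t-1}.
$$
Then $w^t$ is determined before slot $t$, and $e^t=\xi^tw^t$. Hence
$$
\|e\|_T=\sqrt p\,\|w\|_T\le\sqrt p\,\big(\|e\|_T+\|\Delta z\|_T\big),
$$
which proves (a).

For (b), note that $z^{s(t)}-z^{s(t-1)}=(1-\xi^t)w^t$ and $(1-p)\xi^t=p(1-\xi^t)+(\xi^t-p)$. Therefore
$$
(1-p)\sum_{t\le l}e^t=p\big(z^{s(l)}-z^1\big)+M^l,\qquad M^l=\sum_{t\le l}(\xi^t-p)w^t .
$$
The sequence $M$ is a martingale with mean zero, which gives the first bound. The identity also gives $(1-p)D(e)\le2pC+2\max_l|M^l|$. By Doob's $L^2$ inequality,
$$
\mathbb E\max_l|M^l|\le2\big(\mathbb E|M^T|^2\big)^{1/2}=2\sqrt{p(1-p)}\,\|w\|_T=2\sqrt{1-p}\,\|e\|_T .
$$
Now use (a) and $p/(1-p)\le\kappa$. ∎

### B. Proof of Lemma 2

For $1\le t\le T+1$, let $P_t=\eta\sum_{k<t}(y^k-\tilde y^k)$ and $I_t=[P_t-\max P,\;P_t-\min P]$. Each $I_t$ contains $0$ and has length $\eta D(y-\tilde y)$, so it suffices to show $\lambda^t-\tilde\lambda^t\in I_t$.

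This holds for $t=1$. Multiplying by $\theta$ keeps the difference in $I_t$, and adding $\eta(y^t-\tilde y^t)$ moves it into $I_{t+1}$. Taking positive parts of both terms multiplies the difference by a factor in $[0,1]$, so it stays in $I_{t+1}$. ∎

### C. Proof of Lemma 3

*1) Primal step.* Let $e_{ij}^t=x_j^t-x_j^s$, and consider the convex function $\Phi^t=f^t+\sum_{ij}\lambda_{ij}^tg_{ij}$. In its gradient with respect to $x_i$, the coefficient of $\nabla_1g_{ij}$ is $\lambda_{ij}^t+\lambda_{ji}^t$. Thus
$$
\|\nabla_{x_i}\Phi^t(x^t)-q_i^t\|\le\sum_{j\in\mathcal N_i}\Big(\widetilde G\,|\lambda_{ij}^t-\lambda_{ji}^t|+2L\lambda_{ij}^t\|e_{ij}^t\|\Big).\tag{12}
$$
The first term on the right is the one missing from [1]. Since $h_{ij}=h_{ji}$, Lemma 2 gives $|\lambda_{ij}^t-\lambda_{ji}^t|\le\eta(W_{ij}+W_{ji})$.

Feasibility of $x^*$ and convexity give
$$
f^t(x^t)-f^t(x^*)+\langle\lambda^t,h^t\rangle\le\langle\nabla\Phi^t(x^t),x^t-x^*\rangle .
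$$
Nonexpansiveness of the projection gives
$$
2\eta\langle q^t,x^t-x^*\rangle\le\|x^t-x^*\|^2-\|x^{t+1}-x^*\|^2+\eta^2\|q^t\|^2 .
$$
Combine these using (12), $\|x_i^t-x_i^*\|\le2R$ and $4RL\lambda\|e\|\le4R^2L^2\eta\lambda^2+\|e\|^2/\eta$. Summing over $t$,
$$
\mathrm{Reg}(T)+\sum_t\langle\lambda^t,h^t\rangle\le\frac{2nR^2}\eta+4R\widetilde G\eta TW+\sum_t\Big(\frac\eta2\|q^t\|^2+\frac{\|e^t\|^2}\eta+4R^2L^2\eta\|\lambda^t\|^2\Big).\tag{13}
$$

*2) Dual step.* Fix a pair $ij$ and drop its indices. Square (2) and use $(y-\delta\eta\lambda)^2\le2C^2+2\delta^2\eta^2\lambda^2$. Together with (4), this gives
$$
\frac{(\lambda^{t+1})^2-(\lambda^t)^2}{2\eta}+\frac\eta2(\delta+\omega)(\lambda^t)^2\le\lambda^ty^t+\eta C^2 .
$$
By induction $\lambda^t\le C/(\delta\eta)$, so $|\Delta\lambda^t|\le2\eta C$. Summation by parts then yields
$$
\sum_t\lambda^t(y^t-h^t)=\sum_{k<T}\Delta\lambda^k\sum_{t>k}(y^t-h^t)\le2C\eta T\,D(h-y).
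$$
Summing over all slots and pairs,
$$
\frac V2+\frac{\eta\omega}2\sum_t\|\lambda^t\|^2\le\sum_t\langle\lambda^t,h^t\rangle+2C\eta TW+\eta TmC^2 .\tag{14}
$$

*3) Adding the two.* Lemma 1(a) gives $\|e_{ij}\|_T\le\kappa_{ij}\eta\|q_j\|_T$. By (7),
$$
\begin{aligned}
\frac\eta2\|q\|_T^2+\frac{\|e\|_T^2}\eta&\le\eta\sum_j\Big(\frac12+\sum_{i\in\mathcal N_j}\kappa_{ij}^2\Big)\Big(2G^2T+8\widetilde G^2|\mathcal N_j|\,\|\lambda_j\|_T^2\Big)\\
&\le\eta TG^2\Big(n+2\sum_{ij}\kappa_{ij}^2\Big)+\eta\widetilde G^2\Big(2m+\frac\gamma2\Big)\|\lambda\|_T^2 .
\end{aligned}
$$
Add (13) and (14), take expectations, and insert this bound. Since $\omega/2-4R^2L^2-(2m+\gamma/2)\widetilde G^2=\widetilde G^2$, the result is (6). ∎

### D. Proof of Proposition 1

Let $N$ be the first $t\le T$ with $\|\lambda^{t+1}\|>T^{3/8}$, or $N=T$ if there is none. In this proof all time sums, including those in $\|\cdot\|_T$, $D$, $V$ and $\mathrm{Reg}$, stop at $N$, and $V$ uses $\lambda^{N+1}$. The event $\{t\le N\}$ is determined before slot $t$. Hence Lemmas 1(a), 2 and 3 remain valid with the same proofs.

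Put $S_i=\|\Delta x_i\|_T$ and $S=\|\Delta x\|_T$. We first show that $S=\mathcal O(1)$. The projection satisfies $\|\Delta x^t\|^2/\eta\le-\langle q^t,\Delta x^t\rangle$. By (12) and Assumption 4, for $t\le N$,
$$
\begin{aligned}
\frac{\|\Delta x^t\|^2}{\eta}\le{}&G\sqrt n\,\|\Delta x^t\|-\langle\lambda^t,\Delta h^t\rangle+\widetilde G\sum_{ij}|\lambda_{ij}^t-\lambda_{ji}^t|\,\|\Delta x_i^t\|\\
&+\mathcal O(T^{3/8})\big(\|\Delta x^t\|^2+\|e^t\|^2\big).
\end{aligned}
$$
Sum over $t\le N$ and take expectations. The first term contributes at most $G\sqrt{nT}\,S$. The second contributes at most $4mC^2\eta T$, by summation by parts. The last contributes $o(1)S^2/\eta$, by Lemma 1(a).

For the third term, (2) and Lemma 1(a) give
$$
\|\lambda_{ij}-\lambda_{ji}\|_T\le\theta\|\lambda_{ij}-\lambda_{ji}\|_T+\eta\widetilde G(\kappa_{ij}S_j+\kappa_{ji}S_i).
$$
Since $\delta\ge\omega$, its contribution is at most
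$$
\frac{\widetilde G^2}{\delta\eta}\sum_{ij}(\kappa_{ij}S_j+\kappa_{ji}S_i)S_i\le\frac{\widetilde G^2}{\delta\eta}\Big(\frac\gamma{20}+\frac m2\Big)S^2\le\frac{S^2}{8\eta}.
$$
Altogether $(7/8-o(1))S^2\le aG\sqrt n\,S+4a^2mC^2$, so $S=\mathcal O(1)$.

Next, $W_{ij}\le\widetilde G\sum_{t\le N}\|e_{ij}^t\|$, so $\mathbb EW=\mathcal O(\sqrt T)$ by Lemma 1(a). Lemma 3 then gives $\mathbb EV=\mathcal O(T)$. The stopped form of (9) yields
$$
\mathbb E\sum_{t\le N}h_{ij}^t\le\mathcal O(T^{3/4})+\mathbb EW_{ij}=\mathcal O(T^{3/4}).
$$
Finally, Markov's inequality gives $\mathbb P(N<T)\le\eta\,\mathbb EV/T^{3/4}=\mathcal O(T^{-1/4})$. The slots after $N$ therefore add at most $CT\,\mathbb P(N<T)=\mathcal O(T^{3/4})$ to the expected violation. ∎
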